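# The Limits of Kernel Bounds for Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The transport problem of Monge and Kantorovich is a natural way to compare two distributions, but its value is hard to estimate in high dimension. Regularization repairs this. Genevay et al. (2019) proved that the entropic cost can be estimated from $n$ samples at rate $n^{-1/2}$, by placing all dual potentials in one ball of a reproducing kernel Hilbert space (RKHS). Ambrosio, Bergh, Freidling and Streck extended the argument to regularization functions whose conjugate is smooth and strongly convex on the relevant interval. For small regularization parameter $\varepsilon$, this excludes the sparse Tsallis entropies that appear in their experiments.

The rate $n^{-1/2}$ is now known to survive without such smoothness (González-Sanz, Eckstein and Nutz 2025; Yang and Zhang 2025; González-Sanz, Nutz and Stromme 2026). The kernel argument gives more than a rate, however. It makes the cost Lipschitz with respect to a maximum mean discrepancy (MMD), and such an estimate applies to any approximation of the data, including compressed or privatized ones. We determine how far this estimate can be improved when all bounded kernels are allowed. For the quadratic cost on the unit ball of $\mathbb R^d$, $d\ge2$, we prove the following.

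1. For every regularization function, the Lipschitz constant is at least of order
$$\Xi_d(\varepsilon)=\begin{cases}1,&d=2,\\ \log(1/\varepsilon),&d=3,\\ \varepsilon^{-(d-3)/2},&d\ge4,\end{cases}$$
as $\varepsilon\to0$. The classical entropy attains this order. The best earlier bound known to us is $\varepsilon^{-\lfloor d/2\rfloor}$.

2. Consider the Tsallis entropy of order $q>1$, put $p=q/(q-1)$, and fix $\varepsilon$ below an explicit threshold $\varepsilon_q$. For $0<\gamma\le1$, the cost is $\gamma$-Hölder with respect to some MMD if and only if $\gamma<2p/(d-1)$. In particular, quadratic regularization admits a Lipschitz bound exactly when $d\le4$.

3. This obstruction is also statistical. Suppose that the sample from the first marginal is released under non-interactive local differential privacy, by a mechanism that does not depend on the second marginal. For $1<q\le2$ and $\varepsilon<\varepsilon_q$, the minimax risk of estimating the cost is $n^{-\min\{1/2,\ p/(d-1)\}+o(1)}$. For $q>2$ we prove the lower bound only. For the classical entropy the risk is $n^{-1/2+o(1)}$ in every dimension.

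Thus, in this model, the curse of dimensionality returns for Tsallis regularization but not for the classical entropy.

Section 2 fixes the setting and Section 3 recalls the existing kernel bounds. Section 4 proves a regularity estimate that gains half a derivative over them. Section 5 constructs matching examples and proves the first two results. Section 6 treats private estimation.

## 2 Regularized Optimal Transport and Kernels

Throughout, $X=Y$ is the closed unit ball of $\mathbb R^d$, $d\ge2$. The cost $c$ is the restriction of a smooth function on $\mathbb R^d\times\mathbb R^d$, and $L$ is its Lipschitz constant on $X\times Y$. Our upper bounds hold for every such cost. Our lower bounds concern the *quadratic cost* $c(x,y)=\frac12|x-y|^2$.

**Definition 2.1 (Regularized optimal transport).** A *regularization function* is a convex, lower semi-continuous, superlinear $\Phi\colon[0,\infty)\to[0,\infty]$ with $\Phi\in C^1((0,\infty))$ and $\Phi(1)=\Phi'(1)=0$. For probability measures $\alpha$ on $X$ and $\beta$ on $Y$, let
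$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\inf_\pi\ \int c\,d\pi+\varepsilon\int\Phi\Big(\frac{d\pi}{d(\alpha\otimes\beta)}\Big)\,d(\alpha\otimes\beta),$$
where $\pi\ll\alpha\otimes\beta$ runs over the couplings of $\alpha$ and $\beta$.

**Example 2.1 (Classical entropy).** Here $\Phi(z)=z\log z-z+1$. We set $\psi(t)=\varepsilon e^{t/\varepsilon}$.

**Example 2.2 (Tsallis entropy).** For $q>1$, let $\Phi(z)=\frac{z^q-1-q(z-1)}{q(q-1)}$. Quadratic regularization is the case $q=2$. We set
$$k=\frac1{q-1},\qquad p=k+1,\qquad a=(k\varepsilon)^{-k},\qquad\psi(t)=\frac ap\,t_+^p .$$

In both examples, $\psi$ is the Legendre conjugate of $\varepsilon\Phi$ up to a translation and an additive constant. The following duality goes back to Di Marino and Gerolin (2020). We use the form in González-Sanz, Nutz and Stromme (2026, Proposition 2.3).

**Theorem 2.2 (Dual formulation).** *In Examples 2.1 and 2.2, up to an explicit additive constant that does not depend on the measures,*
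$$\mathrm{OT}_\varepsilon(\alpha,\beta)=\max_{u,v\text{ bounded}}\ \int u\,d\alpha+\int v\,d\beta-\iint\psi\big(u(x)+v(y)-c(x,y)\big)\,d\alpha\,d\beta .$$
*There are $L$-Lipschitz maximizers $u^*,v^*$ with $v^*(0)=0$ such that $\xi^*=u^*+v^*-c$ satisfies*
$$\int\psi'(\xi^*(x,\cdot))\,d\beta=1,\qquad\int\psi'(\xi^*(\cdot,y))\,d\alpha=1\qquad\text{for all }x\in X,\ y\in Y.\tag{1}$$

We suppress the additive constant. Given $\beta$ and a bounded measurable $v$, define the *potential*
$$w(x)=\max_{t\in\mathbb R}\Big\{t-\int\psi\big(t+v(y)-c(x,y)\big)\,d\beta(y)\Big\}.\tag{2}$$
Then $\mathrm{OT}_\varepsilon(\alpha,\beta)=\max_v\{\int w\,d\alpha+\int v\,d\beta\}$, and therefore
$$|\mathrm{OT}_\varepsilon(\alpha,\beta)-\mathrm{OT}_\varepsilon(\alpha',\beta)|\le\sup_w\Big|\int w\,d(\alpha-\alpha')\Big|.\tag{3}$$
It is enough to take the supremum over potentials that come from maximizers.

**Definition 2.3 (Kernel stability).** A *kernel* is a function $K(x,x')=\sum_{i\ge1}f_i(x)f_i(x')$, where the $f_i\colon X\to\mathbb R$ are Borel and $\sum_if_i^2\le1$. This includes every continuous positive semi-definite kernel bounded by $1$. The MMD of a signed measure is given by $\|\mu\|_K^2=\sum_i(\int f_i\,d\mu)^2$.

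For $0<\gamma\le1$, we call $\mathrm{OT}_\varepsilon$ *kernel stable of order $\gamma$* if there are a kernel $K$ and $\Gamma<\infty$ with
$$|\mathrm{OT}_\varepsilon(\alpha,\beta)-\mathrm{OT}_\varepsilon(\alpha',\beta)|\le\Gamma\,\|\alpha-\alpha'\|_K^\gamma\qquad\text{for all }\alpha,\alpha',\beta.\tag{4}$$
For $\gamma=1$, let $\Gamma(\varepsilon)$ be the infimum of the admissible $\Gamma$ over all kernels. The kernel may depend on $\Phi$, $c$ and $\varepsilon$.

## 3 Kernel Bounds for Smooth Regularization Functions

An empirical measure satisfies $\mathbb E\|\hat\alpha_n-\alpha\|_K\le n^{-1/2}$ for every kernel. For a symmetric cost, the sample complexity is therefore at most $2\Gamma(\varepsilon)n^{-1/2}$. The existing bounds on $\Gamma(\varepsilon)$ come from the following result.

**Proposition 3.1 (Ambrosio et al., Proposition 4.1).** *Let $\Psi$ be the conjugate of $\Phi$. Suppose that for $|t|\le2(L\operatorname{diam}X+\|c\|_\infty)/\varepsilon$ the function $\Psi$ is smooth, $\Psi''\ge D_\varepsilon>0$, and its higher derivatives are bounded by $C_\varepsilon$. Then the derivatives of $u^*$ of order $s$ are $\mathcal O\big(1+(C_\varepsilon/(\varepsilon D_\varepsilon))^{s-1}\big)$.*

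Under these hypotheses the optimal potentials (2) are uniformly smooth. Sobolev spaces of order $s>d/2$ are RKHSs, so (3) gives $\Gamma(\varepsilon)<\infty$. For the classical entropy, $w=u^*-\varepsilon$, and the derivative bounds of Genevay et al. (2019) give $\Gamma(\varepsilon)=\mathcal O(\varepsilon^{-\lfloor d/2\rfloor})$. Bayraktar, Eckstein and Zhang (2025) obtain finitely many derivatives when $\Psi$ has finite smoothness.

These arguments all estimate derivatives in the supremum norm. We estimate them in $L^2$, and use that they can be large only on a thin set.

Several results nearby answer different questions. Gvalani and Koch (2026) prove regularity uniformly in $\varepsilon$ under assumptions on the marginals, whereas we need uniformity in the marginals. Vayer and Gribonval (2023) compare the unregularized Wasserstein distance with MMDs. For ordinary samples, the quadratic cost and $d>4$, Leung, Okada and Wong (2026) find the minimax rate $n^{-2/d}\wedge n^{-1/2}\varepsilon^{1-d/4}$ for the entropic cost, up to logarithms. Theorem 5.3 shows that no kernel brings $\Gamma(\varepsilon)$ down to $\varepsilon^{1-d/4}$.

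## 4 Regularity of the Potentials

After multiplying by a cutoff, we regard $c$ as a smooth function on $\mathbb T^d\times Y$, where $\mathbb T=\mathbb R/2\pi\mathbb Z$. Then (2) defines $w$ on $\mathbb T^d$. For $j\ge0$, let $P_j$ be the projection onto the frequencies in $A_j=\{\zeta\in\mathbb Z^d:2^j\le|\zeta|_\infty<2^{j+1}\}$.

Put $|f|_s^2=\sum_\zeta|\zeta|^{2s}|\hat f(\zeta)|^2$. For an integer $s$, this is comparable to $\sum_i\|\partial_i^sf\|_2^2$, so it can be estimated along coordinate circles.

In the Tsallis case we smooth $\psi$ at a scale $0<h\le1$. Let
$$g(t)=\big(\log(1+e^t)\big)^k,\qquad G(t)=\int_{-\infty}^tg,\qquad\psi_h(t)=ah^pG(t/h),\qquad\omega(t)=\frac1{h+t_+}.$$
In the entropic case, let $\psi_h=\psi$ and $\omega=1/\varepsilon$. In both cases, $w_h$ is defined by (2) with $\psi_h$ in place of $\psi$.

**Proposition 4.1.** *The following bounds hold with constants independent of $\beta$, $v$, $\varepsilon$, $h$ and $j$.*

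*(i) For the Tsallis entropy and every $s>p+\frac12$,*
$$\|P_jw\|_2\le C\min\big\{2^{-3j/2},\ (1+a)2^{-j(p+1/2)}\big\},$$
$$\|w-w_h\|_\infty\le Cah^p,\qquad|w_h|_s\le C_s(1+a)h^{p+1/2-s}.$$

*(ii) For the classical entropy, $\varepsilon\le1$ and every integer $m\ge4$,*
$$\|P_jw\|_2\le C_m\min\big\{2^{-3j/2},\ 2^{-jm}\varepsilon^{3/2-m}\big\}.$$

The proof rests on two lemmas. We first collect some elementary facts.

Near $-\infty$, the function $e^{-kt}g(t)$ is an analytic function of $e^t$ and tends to $1$. Near $+\infty$, the difference $g(t)-t^k$ decays exponentially together with all its derivatives. Since $g'>0$, it follows that $g'(t)\asymp e^{kt}$ for $t\le0$, that $g'(t)\asymp(1+t)^{k-1}$ for $t\ge0$, and that
$$|\psi_h^{(r+2)}|\le C_r\,\psi_h''\,\omega^r\qquad(r\ge0).\tag{5}$$
In the entropic case (5) is trivial. Moreover, $g'\le kg$, and $g$ is convex if $k\ge1$.

Write $\langle\cdot\rangle$ for integration against $\beta(dy)$, $\partial$ for the derivative in one coordinate of $x$, and $\oint$ for integration over a circle in that direction. Let $u(x)$ be the maximizer in the definition of $w_h(x)$, and put $\xi=u+v-c$. Then $\langle\psi_h'(\xi)\rangle=1$, so $u$ is smooth in $(x,h)$ by the implicit function theorem. Differentiating this equation and $w_h=u-\langle\psi_h(\xi)\rangle$ gives
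$$\langle\psi_h''(\xi)\partial\xi\rangle=0,\qquad\partial w_h=\langle\psi_h'(\xi)\partial c\rangle,\qquad\partial^2w_h=\langle\psi_h'(\xi)\partial^2c\rangle-\langle\psi_h''(\xi)(\partial\xi)^2\rangle.\tag{6}$$
Let $D=\langle\psi_h''(\xi)\rangle$, and let $Q=D^{-1}\psi_h''(\xi)\beta$, a probability measure that depends on $x$. By (6), $\partial u=\mathbb E_Q\partial c$. Hence $|\partial\xi|\le C$.

**Lemma 4.2.** *Fix an integer $N\ge1$. With $\omega=\omega(\xi)$ and $\kappa=\psi_h''(\xi)\omega^N$, set*
$$R=1+(\mathbb E_Q\,\omega^N)^{1/N},\qquad S=1+\big(\mathbb E_Q[\omega^N(\partial\xi)^2]\big)^{1/N},\qquad\Lambda=\sqrt{RS}.$$
*Then, uniformly in $y$,*
$$|\partial^j\xi|\le CS\Lambda^{j-2}\le C\Lambda^{j-1}\qquad(2\le j\le N+1).\tag{7}$$
*If $N\ge2$, then also*
$$|\partial^{N+2}w_h|^2\le C+C\big(D+\langle\kappa\rangle\big)\big(D+\langle\kappa(\partial\xi)^2\rangle\big).\tag{8}$$

*Proof.* Since $\partial\xi$ is bounded, $S\le CR$ and hence $S\le C\Lambda$. This is the second inequality in (7).

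The difference $\partial^j\xi-\mathbb E_Q\partial^j\xi=\mathbb E_Q\partial^jc-\partial^jc$ is bounded, so it remains to estimate $\mathbb E_Q\partial^j\xi$. Differentiate $\langle\psi_h'(\xi)\rangle=1$ a total of $j$ times and use (5). This bounds $|\mathbb E_Q\partial^j\xi|$ by a sum of terms
$$C\,\mathbb E_Q\Big[\omega^{r-1}\prod_{i=1}^r|\partial^{j_i}\xi|\Big],\qquad r\ge2,\quad j_1\ge\dots\ge j_r\ge1,\quad\sum_ij_i=j.$$
For $j=2$, the only term is $C\,\mathbb E_Q[\omega(\partial\xi)^2]\le CS$.

Let $j\ge3$, so that $N\ge2$, and assume (7) for all lower orders. Then
$$\|\omega\,\partial\xi\|_{L^N(Q)}\le CS\le C\Lambda,\qquad\|\omega\,\partial^i\xi\|_{L^N(Q)}\le CRS\Lambda^{i-2}=C\Lambda^i\quad(2\le i<j).\tag{9}$$
Bound the first factor of the product uniformly, and apply Hölder's inequality and (9) to the other $r-1\le N$ factors. If $j_1\ge2$, we get $CS\Lambda^{j_1-2}\Lambda^{j-j_1}$. If $j_1=1$, we get $CS^{j-1}$. Both are at most $CS\Lambda^{j-2}$. This proves (7), and (9) for all $i\le N+1$.

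Now differentiate the last identity in (6) $N$ times. Its second bracket produces terms $\langle\psi_h^{(r)}(\xi)\prod_{i\le r}\partial^{j_i}\xi\rangle$ with $r\ge2$ and $\sum j_i=N+2$. Bounding two factors uniformly and the others by (9) gives $CD\Lambda^N$.

The first bracket produces the bounded term $\langle\psi_h'(\xi)\partial^{N+2}c\rangle$, and terms at most $C\langle|\psi_h^{(r+1)}(\xi)|\prod_{i\le r}|\partial^{j_i}\xi|\rangle$ with $r\ge1$ and $\sum j_i\le N$. Bounding one factor uniformly shows that these are also at most $CD\Lambda^N$. Finally, $D^2\Lambda^{2N}=DR^N\cdot DS^N$, which gives (8). □

The next lemma supplies the extra half derivative. Its starting point is familiar from the theory of composition operators on Sobolev spaces, cf. Bourdaud and Meyer (1991). If $f$ is smooth and periodic and $\eta\ge0$ is continuous, integration by parts gives
$$\oint\eta(f)(\partial f)^2\le\|\eta\|_{L^1(\operatorname{ran}f)}\oint|\partial^2f|.\tag{10}$$

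**Lemma 4.3.** *In the Tsallis case, let $\bar g=\min\{1,g'\}$. Every continuous integrable $\eta\ge0$ satisfies*
$$\oint\big\langle\bar g(\xi/h)\big\rangle\,\big\langle\eta(\xi/h)(\partial\xi)^2\big\rangle\le Ch\|\eta\|_1 .$$
*If $k\ge1$, then moreover $\oint|\partial^2\xi|\le C$ for every $y$.*

*Proof.* Suppose first that $k\ge1$. Then $\psi_h'''\ge0$, so
$$D\,\mathbb E_Q\partial^2\xi=-\langle\psi_h'''(\xi)(\partial\xi)^2\rangle\le0.$$
Hence $\partial^2\xi\le C$, and periodicity gives $\oint|\partial^2\xi|\le C$. Apply (10) to $f=\xi/h$ and use $\bar g\le1$.

For $k<1$ this sign is lost, and we compare two points $y,\tilde y$ instead. Put
$$z=\xi(\cdot,y)/h,\qquad\delta=\big(\xi(\cdot,\tilde y)-\xi(\cdot,y)\big)/h.$$
The function $u$ cancels in $\delta$, so $|\partial^2\delta|\le C/h$. The first identity in (6) reads $\int g'(z+\delta)(\partial z+\partial\delta)\,d\beta(\tilde y)=0$. Since $\bar g\le g'$, the integral in the lemma is at most
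$$h^2\iint\oint\eta(z)g'(z+\delta)(\partial z)^2\,d\beta\,d\beta=-h^2\iint\oint\eta(z)g'(z+\delta)\,\partial z\,\partial\delta\ d\beta\,d\beta .$$
Define $P(z,\delta)=\int_{-\infty}^z\eta(t)g'(t+\delta)\,dt$. Because $k<1$, the function $g'$ is bounded and $g''$ is bounded and integrable. Thus $|P|\le C\|\eta\|_1$, and the partial derivative $P_\delta$ satisfies
$$|P_\delta|\le\tilde\eta(\delta):=\int\eta(t)|g''(t+\delta)|\,dt,\qquad\|\tilde\eta\|_1\le C\|\eta\|_1.$$
We have $\eta(z)g'(z+\delta)\partial z=\partial[P(z,\delta)]-P_\delta\,\partial\delta$. Integration by parts and (10), applied to $\tilde\eta$ and $\delta$, now give
$$-\oint\eta(z)g'(z+\delta)\,\partial z\,\partial\delta=\oint P\,\partial^2\delta+\oint P_\delta(\partial\delta)^2\le C\|\eta\|_1\oint|\partial^2\delta|\le\frac Ch\|\eta\|_1 .\qquad□$$

*Proof of Proposition 4.1.* We begin with the approximation error in the Tsallis case. Put $G_1(t)=pG(t)-tg(t)$, so that $h\frac{d}{dh}\psi_h(t)=ah^pG_1(t/h)$. The derivative $G_1'=kg-tg'$ decays exponentially at $+\infty$ and is $\mathcal O(|t|e^{kt})$ at $-\infty$. Hence $G_1$ is bounded and $(G_1')^2/\bar g$ is integrable. Since $\psi_h\to\psi$ pointwise as $h\to0$,
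$$\|w-w_h\|_\infty\le\|\psi-\psi_h\|_\infty\le Cah^p.$$
By the envelope theorem, $h\frac d{dh}w_h=-ah^p\langle G_1(\xi/h)\rangle$. Differentiate in $x$, and apply the Cauchy–Schwarz inequality and Lemma 4.3 with $\eta=(G_1')^2/\bar g$. This gives $|h\frac d{dh}w_h|_1\le Cah^{p-1/2}$. Integrating in $h$,
$$|w-w_h|_1\le Cah^{p-1/2}.\tag{11}$$

Next, in both cases, (6) gives $|\partial w_h|\le C$ and $\partial^2w_h\le C$, hence $\oint|\partial^2w_h|\le C$. A second difference of $w_h$ with step $2^{-j}$ in a coordinate direction is therefore $\mathcal O(2^{-j})$ in $L^\infty$ and $\mathcal O(2^{-2j})$ in $L^1$. So it is $\mathcal O(2^{-3j/2})$ in $L^2$, and the same holds for $w$. At each frequency in $A_j$, one of these $d$ differences has a Fourier multiplier bounded away from zero. Thus $\|P_jw\|_2\le C2^{-3j/2}$.

For (i), take an integer $m\ge p+2$ with $m>s$, and let $N=m-2$. Then $\kappa=ah^{p-m}\eta(\xi/h)$, where $\eta(t)=g'(t)(1+t_+)^{-N}$ is integrable and at most $C\bar g$. Also $D\le k/h$, because $g'\le kg$. By (8) and Lemma 4.3,
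$$|w_h|_m^2\le C\big(h^{-2}+ah^{p-m-1}+a^2h^{2(p-m)+1}\big)\le C(1+a)^2h^{2(p-m)+1}.\tag{12}$$
Taking $h=2^{-j}$ in (11) and (12) gives the remaining bound on $\|P_jw\|_2$.

For general $h$, (11) shows that $\|P_jw_h\|_2\le C(1+a)2^{-j(p+1/2)}$ when $2^{-j}\ge h$. When $2^{-j}<h$, (12) gives $\|P_jw_h\|_2\le C(1+a)2^{-jm}h^{p+1/2-m}$. Summing over $j$ gives the bound on $|w_h|_s$.

For (ii), again let $N=m-2$. Here $D=\varepsilon^{-1}$ and $\langle\kappa\rangle=\varepsilon^{-N-1}$. Integrating the last identity in (6) gives $\oint\langle\kappa(\partial\xi)^2\rangle\le C\varepsilon^{-N}$. So (8) yields $|w|_m^2\le C\varepsilon^{3-2m}$. □

## 5 Sharp Kernel Bounds

The lower bounds use perturbations that oscillate across a hyperplane. The transport cost detects them, whereas a fixed kernel barely does for most hyperplanes. Averaging over ridge functions to defeat linear methods is an idea from approximation theory, cf. Barron (1993) and Siegel and Xu (2024).

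Let $\chi(x)=(1-|x|^2)_+^{(d-1)/2}$. For a unit vector $\theta$, let $\sigma_{\theta,t}$ be surface measure on $\{\theta\cdot x=t\}$ weighted by $\chi$. For $|t|<1$, its mass $\mathfrak m(t)$ is a constant multiple of $(1-t^2)^{d-1}$, and $\int(1-|x|^2)\,d\sigma_{\theta,t}$ is a constant multiple of $(1-t^2)^d$. With $M=2d+1$, define
$$\mu_{\theta,t,h}=\sum_{i=0}^M(-1)^i\binom Mi\sigma_{\theta,t_i},\qquad t_i=t+(1-i)h.$$
These measures have uniformly bounded total variation. A difference of order $M$ annihilates polynomials of degree $2d$. Hence, if all $t_i$ lie in $(-1,1)$, the functions $1$, $\theta\cdot x$ and $|x|^2$ have integral zero against $\mu_{\theta,t,h}$.

**Lemma 5.1.** *Let $h$ run over a finite set of powers of $2$, and let $|e_h|\le1$. For every bounded Borel function $f$ on $X$,*
$$\int_{S^{d-1}}\int_{\mathbb R}\Big|\sum_he_hh^{-\frac{d-1}2}\int f\,d\mu_{\theta,t,h}\Big|^2dt\,d\theta\le C_d\|f\|_{L^2(X)}^2 .$$
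*Consequently, every kernel satisfies*
$$\iint\Big\|\sum_hh^{-\frac{d-1}2}\mu_{\theta,t,h}\Big\|_K^2dt\,d\theta\le C_d,\qquad\sum_hh^{1-d}\iint\|\mu_{\theta,t,h}\|_K^2\,dt\,d\theta\le C_d.\tag{13}$$

*Proof.* The Fourier transform of $t\mapsto\int f\,d\sigma_{\theta,t}$ is $r\mapsto\widehat{\chi f}(r\theta)$. Forming the differences and summing over $h$ multiplies it by a factor of modulus at most
$$\sum_hh^{-\frac{d-1}2}\min\{2,h|r|\}^M\le C_d|r|^{\frac{d-1}2},$$
where we used $0<\frac{d-1}2<M$. The first claim follows from Plancherel's theorem and polar coordinates. To obtain (13), sum over the functions $f_i$ of Definition 2.3, first with $e_h=1$ and then with independent random signs $e_h$. □

We now turn these perturbations into pairs of transport problems. Set
$$\varepsilon_q=4(q-1)\quad\text{for }1<q\le2,\qquad\qquad\varepsilon_q=\tfrac12(q-1)3^{1-q}\quad\text{for }q>2.$$

**Lemma 5.2.** *Let $c$ be quadratic. In each of the following cases there are a nondegenerate interval $I$ and positive constants $c_0,C_0,h_0$ such that the statement holds for all $\theta$ and all $t\in I$.*

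*(i) Let $\Phi$ be any regularization function and let $\varepsilon$ be small enough. For finitely many $h\in[C_0\varepsilon,h_0]$ and weights $e_h\ge0$ with $\sum e_h\le c_0$, there are probability measures $\alpha,\alpha',\beta$ with*
$$\alpha-\alpha'=\sum_he_h\mu_{\theta,t,h},\qquad\mathrm{OT}_\varepsilon(\alpha',\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)\ge c_0\sum_he_hh .$$
*Here $I$ and the constants depend only on $\Phi$ and $d$.*

*(ii) Let $\Phi$ be a Tsallis entropy and fix $\varepsilon<\varepsilon_q$. For every $h\le h_0$, there are probability measures $\alpha,\alpha',\beta$ with*
$$\alpha-\alpha'=c_0\mu_{\theta,t,h},\qquad\mathrm{OT}_\varepsilon(\alpha',\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)\ge c_0^2h^p .$$

*Proof.* We take $\beta=\sum_l\lambda_l\delta_{l\theta}$, where $l$ runs over $\{-1,1\}$ or $\{-1,0,1\}$. A coupling of $\alpha$ and $\beta$ is then a map $z$ from $X$ to the probability vectors with $\int z\,d\alpha=\lambda$. Given numbers $v_l$, let
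$$V(r)=\max_z\sum_l\big[z_l(lr+v_l)-\varepsilon\lambda_l\Phi(z_l/\lambda_l)\big],$$
and let $z^*(r)$ be a measurable choice of maximizer. Expanding the cost shows that, for every $b\in\mathbb R$,
$$\mathrm{OT}_\varepsilon(\alpha,\beta)\ge\int\Big(\frac{|x|^2}2-V(\theta\cdot x-b)\Big)d\alpha+\sum_l\lambda_l\Big(\frac{l^2}2-lb+v_l\Big).\tag{14}$$
Equality holds if $\int z^*(\theta\cdot x-b)\,d\alpha=\lambda$.

Call the construction *balanced* if the convex hull of $\{z^*(r-b):|r|\le1\}$ contains a ball of fixed radius around $\lambda$ in the hyperplane $\sum z_l=1$. In that case, every nonnegative measure of sufficiently small mass can be completed, by adding atoms on the segment $[-\theta,\theta]$, to a probability measure with equality in (14).

Let $\mu$ be the signed measure in the statement. If $c_0$ is small, we can complete its positive part to such a measure $\alpha$. Then $\alpha'=\alpha-\mu$ is a probability measure, and (14) gives
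$$\mathrm{OT}_\varepsilon(\alpha',\beta)-\mathrm{OT}_\varepsilon(\alpha,\beta)\ge\int V(\theta\cdot x-b)\,d\mu .$$
It remains to find balanced constructions and to bound from below
$$J_h=\int V(\theta\cdot x-b)\,d\mu_{\theta,t,h}=\sum_{i=0}^M(-1)^i\binom Mi\mathfrak m(t_i)V(t_i-b).$$
In each case, $I$ is a compact subinterval of $(-1,1)$ and $h_0$ is small, so $\mathfrak m(t_i)\asymp1$. Adding an affine function to $V$ does not change $J_h$.

*Case (i).* Take $\lambda_{\pm1}=\frac12$, $v_{\pm1}=0$, $I=[-\frac12,\frac12]$ and $b=t$. The penalty in $V$ is nonnegative, vanishes at $\lambda$, and is finite away from the two vertices. Hence $V(0)=0$. Moreover, as $r/\varepsilon\to\pm\infty$, we have $V(r)=|r|(1+o(1))$, and $z^*(r)$ tends to the corresponding vertex. So the construction is balanced for small $\varepsilon$.

Since $|r|=-r+2r_+$ and only $t_0-b$ is positive, $J_h=2h\,\mathfrak m(t_0)+o(h)$ as $h/\varepsilon\to\infty$. Thus $J_h\gtrsim h$ for $h\ge C_0\varepsilon$.

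*Case (ii) with $q\le2$.* Take two atoms with $v_{\pm1}=0$. Identify the vector $z$ with its entry $z_1$, and write the penalty as $\varepsilon\phi(z)$. Then
$$\phi'(z)=k\Big[\Big(\frac z{\lambda_1}\Big)^{1/k}-\Big(\frac{1-z}{1-\lambda_1}\Big)^{1/k}\Big].$$
Since $k\varepsilon<4$, we can choose $\lambda_1$ so small that $r_0:=-\varepsilon\phi'(0)/2<2$. We have $z^*(r)=0$ for $r\le-r_0$, and $z^*(r)>\lambda_1$ for $r>0$. Choose $I\subset(-1,1-r_0)$ and $b=t+r_0$. Then $-1-b<-r_0$, while $1-b$ is bounded below by a positive constant. So the construction is balanced.

The function $V$ is affine on $(-\infty,-r_0]$, which contains $t_i-b$ for all $i\ge1$. Subtracting this affine function gives
$$J_h=\mathfrak m(t_0)\max_{0\le z\le1}\big\{2hz-\varepsilon(\phi(z)-\phi(0)-\phi'(0)z)\big\}.$$
Because $q\le2$, we have $\phi(z)-\phi(0)-\phi'(0)z\le Cz^q$. Taking $z$ to be a small multiple of $h^k$ gives $J_h\gtrsim h^p$.

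*Case (ii) with $q>2$.* The previous example now gives only $h^2$, so we use three atoms of weight $\frac13$. Let $B_0=3^{1/k}k\varepsilon$, so that $\psi'(B_0)=3$ and $2B_0<1$. Take $v_{\pm1}=0$ and $v_0=B$, where
$$\psi'(h)+\psi'(B+h/2)=3.$$
Then $B<B_0$, and $B\to B_0$ as $h\to0$. The maximizer is $z_l^*(r)=\frac13\psi'(u+lr+v_l)$, where $u=u(r)$ makes the entries sum to $1$. The function $V$ is even, and $V'=z_1^*-z_{-1}^*$.

For $\pm r\ge2B_0$, the vector $z^*(r)$ is the vertex with index $\pm1$. Also $u(h/2)=h/2$, so $z^*(h/2)$ tends to the third vertex as $h\to0$. Hence the construction is balanced for small $h$ if $I\subset(-1+2B_0,1-2B_0)$ and $b=t+h/2$.

For $h/2\le r\le Mh$, monotonicity of $\psi'$ gives $h-r\le u(r)\le h/2$. Therefore $z_{-1}^*(r)=0$ and
$$V'(r)=1-\tfrac13\psi'(u(r)+B)=\tfrac a3h^k+\mathcal O(h).$$
So at the points $r=t_i-b=(\frac12-i)h$, we have $V(r)=\text{const}+\frac a3h^k|r|+\mathcal O(h^2)$. It follows that $J_h=\frac a3\mathfrak m(t_0)h^p+\mathcal O(h^2)$. Since $p<2$, this gives $J_h\gtrsim h^p$. □

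We can now prove the main result.

**Theorem 5.3.** *Let $c$ be the quadratic cost on the unit ball of $\mathbb R^d$, $d\ge2$.*

*(i) For every regularization function, $\Gamma(\varepsilon)\gtrsim\Xi_d(\varepsilon)$ as $\varepsilon\to0$.*

*(ii) For the classical entropy, and for the Tsallis entropy if $d<2p+1$, we have $\Gamma(\varepsilon)\asymp\Xi_d(\varepsilon)$ as $\varepsilon\to0$.*

*(iii) For the Tsallis entropy with $0<\varepsilon<\varepsilon_q$, the cost $\mathrm{OT}_\varepsilon$ is kernel stable of order $\gamma\in(0,1]$ if and only if $\gamma<2p/(d-1)$.*

*The constants in (i) and (ii) depend only on $\Phi$ and $d$. The upper bound in (ii) and the sufficiency in (iii) extend to every smooth cost.*

*Proof.* (i) Suppose that (4) holds with $\gamma=1$. Apply Lemma 5.2(i) to all powers of $2$ in $[C_0\varepsilon,h_0]$, with $e_h$ proportional to $h^{-(d-1)/2}$. For all $\theta$ and $t\in I$, we get
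$$\Gamma\,\Big\|\sum_hh^{-\frac{d-1}2}\mu_{\theta,t,h}\Big\|_K\ge c_0\sum_hh^{\frac{3-d}2}\gtrsim\Xi_d(\varepsilon).$$
The first inequality in (13) gives $\Gamma\gtrsim\Xi_d(\varepsilon)$.

(ii) Let $r_j$ be the bound on $\|P_jw\|_2$ from Proposition 4.1, with $m>d/2$ in the entropic case. Put $\Sigma=\sum_j|A_j|^{1/2}r_j$. For $\varepsilon\le\frac12$,
$$\Sigma\lesssim\sum_{j\ge0}2^{j(d-3)/2}\min\{1,(2^j\varepsilon)^{-k}\},$$
where $k$ stands for $m-\frac32$ in the entropic case. In both cases $k>(d-3)/2$, so $\Sigma\lesssim\Xi_d(\varepsilon)$. The function
$$K(x,x')=\frac1\Sigma\sum_j\frac{r_j}{|A_j|^{1/2}}\sum_{\zeta\in A_j}e^{i\zeta\cdot(x-x')}$$
is a kernel with $K(x,x)=1$. If $\mu$ has total mass zero, the Cauchy–Schwarz inequality gives
$$\Big|\int w\,d\mu\Big|\lesssim\sum_jr_j\Big(\sum_{\zeta\in A_j}|\hat\mu(\zeta)|^2\Big)^{1/2}\le\Sigma\,\|\mu\|_K .$$
We conclude by (3).

(iii) Suppose that (4) holds. Lemma 5.2(ii) gives $\|\mu_{\theta,t,h}\|_K\gtrsim h^{p/\gamma}$ for all $\theta$, $t\in I$ and $h\le h_0$. By the second inequality in (13), the sum of $h^{1-d+2p/\gamma}$ over the dyadic $h\le h_0$ is finite. Hence $\gamma<2p/(d-1)$.

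Conversely, assume this inequality. If $\gamma=1$, then $\Sigma<\infty$ for every $\varepsilon>0$, and the kernel from (ii) applies. If $\gamma<1$, then $s=\frac12+p/\gamma$ exceeds both $d/2$ and $p+\frac12$. Let $K$ be the normalized kernel of $\mathbb H^s(\mathbb T^d)$. By (3) and Proposition 4.1(i),
$$|\mathrm{OT}_\varepsilon(\alpha,\beta)-\mathrm{OT}_\varepsilon(\alpha',\beta)|\lesssim h^p+h^{p-p/\gamma}\|\alpha-\alpha'\|_K\qquad(0<h\le1).$$
Choosing $h^{p/\gamma}=\frac12\|\alpha-\alpha'\|_K$ gives (4). □

**Remark 5.1.** For $q\le2$, the threshold $\varepsilon_q$ is sharp. Indeed, suppose that $\varepsilon>4(q-1)$, and fix $(x,y)$. By (1), there is $y'$ with $\xi^*(x,y')\ge k\varepsilon$, and there is $x'$ with $\xi^*(x',y)\ge\xi^*(x',y')$. For the quadratic cost,
$$\xi^*(x,y)=\xi^*(x,y')+\xi^*(x',y)-\xi^*(x',y')+(x-x')\cdot(y-y')\ge k\varepsilon-4>0 .$$
So $\xi^*$ stays in a fixed compact interval on which $\psi$ is smooth and strongly convex. Implicit differentiation of (1) bounds all derivatives of the optimal potentials, uniformly in the marginals. Hence $\Gamma(\varepsilon)<\infty$ in every dimension. We do not claim that $\varepsilon_q$ is optimal for $q>2$.

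## 6 Estimation from Private Samples

**Definition 6.1 (Private minimax risk).** Fix $\tau>0$. Let $X_1,\dots,X_n$ be independent with law $\alpha$, and let $U$ be independent public randomness. Person $i$ releases one message in a standard Borel space, drawn independently from a channel $Q_i(\cdot\mid X_i,U)$ that satisfies
$$Q_i(\cdot\mid x,U)\le e^\tau Q_i(\cdot\mid x',U)\qquad\text{for all }x,x'\in X.$$
The channels depend neither on $\beta$ nor on the other messages. An estimator $\hat T$ may use $U$, the messages and $\beta$. We set
$$\mathcal R_n=\inf_{\text{channels},\,\hat T}\ \sup_{\alpha,\beta}\ \mathbb E\,|\hat T-\mathrm{OT}_\varepsilon(\alpha,\beta)| .$$

This describes data that are collected once and later compared with a model $\beta$. For finite families of linear queries, Edmonds, Nikolov and Ullman (2020) showed that factorization through a Hilbert space governs non-interactive private estimation. Our functional is nonlinear, and its upper bound needs an optimization step. Private estimation of smooth unregularized transport maps is studied by Lalanne et al. (2026).

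**Theorem 6.2.** *Let $c$ be the quadratic cost on the unit ball of $\mathbb R^d$, $d\ge2$. Fix $\tau$ and $\varepsilon$, and let $n\to\infty$.*

*(i) For the Tsallis entropy with $q>1$ and $\varepsilon<\varepsilon_q$, we have $\mathcal R_n\gtrsim n^{-\min\{1/2,\ p/(d-1)\}}$.*

*(ii) For the Tsallis entropy with $1<q\le2$, we have $\mathcal R_n\le n^{-\min\{1/2,\ p/(d-1)\}+o(1)}$.*

*(iii) For the classical entropy, $\mathcal R_n=n^{-1/2+o(1)}$.*

*The upper bounds hold for every smooth cost and need only one bit per person.*

In this section, constants may depend on $\varepsilon$ and $\tau$. We prepare the upper bounds with two lemmas and an algorithm, assuming $q\le2$ in the Tsallis case.

Let $\|v\|_\infty\le3L$, use the notation of Section 4, and put $\rho=\psi_h'(\xi)$. The oscillation of $\xi$ in $y$ is bounded, $\langle\rho\rangle=1$ and $\psi_h'\ge\psi'$. Hence $\xi\le C$. Since $k\ge1$ in the Tsallis case, both $\psi_h'$ and $\psi_h''$ are bounded on every half-line $(-\infty,C]$, uniformly in $h$.

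**Lemma 6.3.** *In the Tsallis case with $q\le2$, for $s>p+\frac12$ and small $h$,*
$$\int\|\rho(\cdot,y)\|_{\mathbb H^s}^2\,d\beta(y)\le C\log(1/h)\,h^{p+1-2s}.$$

*Proof.* Since $\lfloor s\rfloor\ge\max\{2,k\}$, interpolation reduces the claim to integers $s=m\ge\max\{2,k\}$. We use Lemma 4.2 with $N=m-1$. For small $h$, convexity of $\psi_h'$ gives
$$\psi_h'(\xi)\le\psi_h'(0)+\xi\psi_h''(\xi)\le\tfrac12+C\psi_h''(\xi),$$
so $D\gtrsim1$. The function $\psi_h''\omega^N$ is at most $C(h+t)^{k-m}$ for $t\ge0$, and at most $Ch^{k-m}e^{kt/h}$ for $t\le0$. On $(-\infty,C]$, its supremum is therefore $\mathcal O(h^{k-m})$ and its integral is $\mathcal O(\log(1/h)h^{2-m})$.

Put $\Omega=\max\{\Lambda,\sqrt{\omega S},\omega|\partial\xi|\}$. By (7), for $1\le j\le m$ we have $|\partial^j\xi|\le C\Omega^{j-1}$ and $\omega|\partial^j\xi|\le C\Omega^j$. The chain rule and (5) give $|\partial^m\rho|\le C\psi_h''(\xi)\Omega^N$. Since $R^N\le Ch^{k-m}$ and $S^N\le C+C\langle\kappa(\partial\xi)^2\rangle$, it follows that
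$$\langle|\partial^m\rho|^2\rangle\le Ch^{k-m}\big(1+\langle\kappa(\partial\xi)^2\rangle\big).$$
Integrate over a circle, using (10) and the bound $\oint|\partial^2\xi|\le C$ from Lemma 4.3. □

Write $F(v)=\int w\,d\alpha+\int v\,d\beta$, a concave function with maximum $F^*=\mathrm{OT}_\varepsilon(\alpha,\beta)$. From now on, $\|\cdot\|$ is the norm of $L^2(\beta)$. The next lemma says that $F$ has quadratic growth apart from finitely many directions. Its local argument is related to the coercivity estimates of González-Sanz, Nutz and Stromme (2026).

**Lemma 6.4.** *There is a finite partition of $Y$, independent of $\alpha$ and $\beta$, with the following property. For $\|v\|_\infty\le L$, let $b^*$ equal the $\beta$-average of $v^*-v$ on each cell, and $0$ on null cells. Then*
$$\|v+b^*-v^*\|^2\le C\,(F^*-F(v)).$$

*Proof.* In this proof, let $u$ be the maximizer in (2) and $\xi=u+v-c$. Both $\xi$ and $\xi^*$ are uniformly bounded, since they have bounded oscillation in $y$ and satisfy the first equation in (1). By (1),
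$$F^*-F(v)=\iint\big[\psi(\xi)-\psi(\xi^*)-\psi'(\xi^*)(\xi-\xi^*)\big]\,d\alpha\,d\beta .$$
The integrand is nonnegative. Wherever $\psi'(\xi^*)\ge\frac14$, it is $\gtrsim(\xi-\xi^*)^2$.

The function $\psi'(\xi^*)$ is bounded and Lipschitz in $y$, uniformly in the measures. Choose cells so small that it varies by at most $\frac14$ on each. Given a cell $E$ and $y_0\in E$, equation (1) shows that $A=\{x:\psi'(\xi^*(x,y_0))\ge\frac12\}$ has $\alpha(A)\gtrsim1$. The contribution of $A\times E$ is therefore $\gtrsim\min_{t\in\mathbb R}\int_E(t+v-v^*)^2\,d\beta$. Sum over the cells. □

The mechanism is a Gaussian variant of the half-space mechanism of Duchi, Jordan and Wainwright (2018). Fix $s>d/2$, and scale the norm of $\mathbb H^s(\mathbb T^d)$ so that its kernel satisfies $K(x,x)=1$. The public randomness consists of independent isonormal Gaussian processes $Z_i$ on this space. Person $i$ releases a bit $B_i$: the sign of $Z_i(K(X_i,\cdot))$, flipped with probability $1/(1+e^\tau)$. This satisfies Definition 6.1, and
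$$\mathbb E[B_iZ_i(f)\mid X_i]=\sqrt{2/\pi}\,\tanh(\tau/2)\,f(X_i).$$
The variable $|B_iZ_i(f)|$ is the modulus of a Gaussian with variance $\|f\|_{\mathbb H^s}^2$. Averaging over a batch of $n'$ persons and rescaling thus gives an estimator $\hat\alpha(f)$ with
$$\Big(\mathbb E\Big|\hat\alpha(f)-\int f\,d\alpha\Big|^r\Big)^{1/r}\le C\sqrt{r/n'}\ \|f\|_{\mathbb H^s}\qquad(r\ge2).\tag{15}$$

Define $F_h$ like $F$, with $w_h$ in place of $w$, and put $\nabla F_h(v)=1-\int\rho(x,\cdot)\,d\alpha(x)$. There is a constant $M_0$, independent of $h$, such that for $v,v'$ bounded by $3L$,
$$-\tfrac{M_0}2\|v'-v\|^2\le F_h(v')-F_h(v)-\int\nabla F_h(v)(v'-v)\,d\beta\le0.\tag{16}$$
The upper bound follows from convexity of $\psi_h$ and $\langle\rho\rangle=1$. For the lower bound, use the maximizer $u$ belonging to $v$ as a competitor for $v'$, and apply the bound on $\psi_h''$.

**Algorithm 6.5.** Let $T=\lceil\log^2n\rceil$, and split the released bits into $2T$ batches of size $\lfloor n/2T\rfloor$. Let $\mathcal B$ be the set of functions that are constant on the cells of Lemma 6.4, with values in $[-2L,2L]\cap n^{-1}\mathbb Z$. Start from $v=0$ and repeat the following steps $T$ times.

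1. For each $z=v+b$ with $b\in\mathcal B$, compute an estimate $\hat g$ of $\nabla F_h(z)$. Use one fresh batch for all of them.
2. Let $z^+$ be the truncation of $z+\hat g/(M_0+1)$ to $[-L,L]$.
3. Estimate all values $F_h(z^+)$ from a second fresh batch. Replace $v$ by the candidate with the largest estimate.

The output is the largest estimate in the last round.

Only the analysis is iterative. The bits are released once.

*Proof of Theorem 6.2.* We start with the lower bounds. For $\beta=\delta_0$, the cost is $\frac12\int|x|^2\,d\alpha$. So $\mathcal R_n\gtrsim n^{-1/2}$ for every regularization function, as in the estimation of a Bernoulli mean.

For the other bound in (i), take $\alpha,\alpha',\beta$ from Lemma 5.2(ii), with $h$ dyadic. Given $U$, let $f_i(\cdot\mid x)\in[e^{-\tau},e^\tau]$ be the density of $Q_i(\cdot\mid x,U)$ with respect to $Q_i(\cdot\mid0,U)$. The Kullback–Leibler divergence between the two laws of message $i$ is at most their $\chi^2$-divergence, and hence at most
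$$e^\tau c_0^2\int\Big|\int f_i(z\mid x)\,d\mu_{\theta,t,h}(x)\Big|^2\,Q_i(dz\mid0,U).$$
By Lemma 5.1, the average of this quantity over $\theta$ and $t\in I$ is at most $Ch^{d-1}$. Sum over $i$ and average over $U$. For some $(\theta,t)$, the two laws of the entire observation have divergence at most $Cnh^{d-1}$.

Choose $h\asymp n^{-1/(d-1)}$ so that this is at most $\frac12$. The two problems share the same $\beta$, so Le Cam's two-point inequality gives $\mathcal R_n\gtrsim h^p\asymp n^{-p/(d-1)}$.

For (ii), fix $s>\max\{\frac d2,p+\frac12\}$, and put $h=n^{-1/(2s-1)}$ and $\delta=h^p$. Proposition 4.1 and Lemma 6.3 give
$$|F-F_h|\le C\delta,\qquad\|w_h\|_{\mathbb H^s}\le C\sqrt n\,\delta,\qquad\int\|\rho(\cdot,y)\|_{\mathbb H^s}^2\,d\beta\le Cn\delta\log n .\tag{17}$$
In the entropic case, Lemma 4.2 bounds $w$ and $\rho(\cdot,y)$ in every Sobolev space, so (17) holds with $\delta=n^{-1/2}$.

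In a given round, let $e$ be the largest $L^2(\beta)$ error of a gradient estimate, and let $e'$ be the largest error of a value estimate. The set $\mathcal B$ has polynomial size in $n$. Apply (15) with $r\asymp\log n$, conditionally on the earlier batches, and use Minkowski's inequality for the gradients. By (17),
$$\mathbb E[e^2+e']\le C\delta\log^Cn .$$
The function $z^+$ maximizes $\int\hat g\,(v'-z)\,d\beta-\frac{M_0+1}2\|v'-z\|^2$ over $\|v'\|_\infty\le L$. Together with (16) and Young's inequality, this gives, for every such $v'$,
$$F_h(z^+)\ge F_h(v')-\tfrac{M_0+2}2\|v'-z\|^2-e^2 .$$
Let $\Delta=F^*-F(v)$ and $0<\lambda<1$. Take $v'=(1-\lambda)v+\lambda v^*$, and take $b\in\mathcal B$ within $1/n$ of $\lambda b^*$. By concavity, $F(v')\ge F^*-(1-\lambda)\Delta$. By Lemma 6.4, $\|v'-z\|^2\le C\lambda^2\Delta+2n^{-2}$.

If $\lambda$ is a sufficiently small constant, the gap after the round is therefore at most
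$$(1-\lambda/2)\Delta+C(\delta+e^2+e').$$
The initial gap is bounded. After $T$ rounds, the expected gap is at most $C\delta\log^Cn$, and so is the expected error of the output. This proves (iii). Letting $s$ decrease to $\max\{\frac d2,p+\frac12\}$ proves (ii). □

## References

Ambrosio, V., B. Bergh, T. Freidling and L. Streck. "Sample Complexity for Regularized Optimal Transport". University of Cambridge.

Barron, A. R. (1993). "Universal approximation bounds for superpositions of a sigmoidal function". In: *IEEE Trans. Inform. Theory* 39.

Bayraktar, E., S. Eckstein and X. Zhang (2025). "Stability and sample complexity of divergence regularized optimal transport". In: *Bernoulli* 31. arXiv:2212.00367.

Bourdaud, G. and Y. Meyer (1991). "Fonctions qui opèrent sur les espaces de Sobolev". In: *J. Funct. Anal.* 97.

Di Marino, S. and A. Gerolin (2020). "Optimal Transport losses and Sinkhorn algorithm with general convex regularization". Preprint.

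Duchi, J. C., M. I. Jordan and M. J. Wainwright (2018). "Minimax optimal procedures for locally private estimation". In: *J. Amer. Statist. Assoc.* 113.

Edmonds, A., A. Nikolov and J. Ullman (2020). "The power of factorization mechanisms in local and central differential privacy". In: *Proceedings of STOC*.

Genevay, A., L. Chizat, F. Bach, M. Cuturi and G. Peyré (2019). "Sample Complexity of Sinkhorn Divergences". In: *Proceedings of AISTATS*. arXiv:1810.02733.

González-Sanz, A., S. Eckstein and M. Nutz (2025). "Sparse Regularized Optimal Transport without Curse of Dimensionality". arXiv:2505.04721.

González-Sanz, A., M. Nutz and A. J. Stromme (2026). "Finite-sample bounds for regularized optimal transport". arXiv:2606.25947.

Gvalani, R. S. and L. Koch (2026). "Sparsity and uniform regularity for regularised optimal transport". arXiv:2601.05130.

Lalanne, C., D. Rodríguez-Vítores, F. Iutzeler and J.-M. Loubes (2026). "Minimax Private Estimation of Smooth Optimal-Transport Maps". arXiv:2606.04683.

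Leung, P. K., R. Okada and S. L.-H. Wong (2026). "Minimax estimation in entropic optimal transport". arXiv:2612.36049.

Siegel, J. W. and J. Xu (2024). "Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks". In: *Found. Comput. Math.* 24.

Vayer, T. and R. Gribonval (2023). "Controlling Wasserstein distances by kernel norms with application to compressive statistical learning". In: *J. Mach. Learn. Res.* 24.

Yang, J. and Y. Zhang (2025). "General Divergence Regularized Optimal Transport: Sample Complexity and Central Limit Theorems". arXiv:2510.02489.
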